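# Finite-State Continuous T-norms on Free Linear Hedge Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy linguistic logic programming evaluates rules by applying a t-norm to truth values that are strings of hedges. The paper determines which continuous t-norms can be computed on such strings with finite memory. The truth domain is the completion of a free linear symmetric hedge algebra with finitely many hedges, at least one of each sign. A t-norm is called *finite-state* if its graph is accepted by a nondeterministic Büchi automaton with three independent one-way heads. No numerical meaning of the hedges is assumed. The paper proves that:

(*i*) a continuous Archimedean t-norm is finite-state iff its normalised additive generator is self-similar with a Pisot number $\beta$ as its scale, has its finite values at eventually periodic strings in $\mathbb Q(\beta)$, and, in the product case, satisfies a periodicity condition at 0;

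(*ii*) a continuous t-norm is finite-state iff it is an ordinal sum of copies of finitely many such t-norms, placed along regular languages;

(*iii*) some t-norms isomorphic to the product are finite-state, but none can be computed with heads that move together; and

(*iv*) the Łukasiewicz t-norm given by a fuzziness measure is finite-state iff the weights of the hedges are powers of one Pisot number $\beta$ and the weight of *True* lies in $\mathbb Q(\beta)$. For two hedges, this leaves six pairs of weights.

## 1 Introduction

Hedge algebras (Nguyen and Wechler 1990; 1992) describe truth values such as *VeryProbablyTrue* by their syntax and their order alone. Le et al. (2009) combined them with the fuzzy logic programming of Vojtáš (2001), so that answers to queries could be computed on the terms themselves. Each use of a rule requires a t-norm. Le et al. bound the number of hedges in a term, define the Łukasiewicz t-norm through the positions of the terms in the resulting finite list, and leave out the product t-norm because the values are linguistic. The other usual method is to translate terms into numbers by a fuzziness measure (Nguyen and Nguyen 2007).

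Both methods leave the words in order to compute with them. It is therefore natural to ask which t-norms can be evaluated by reading the hedges, with a memory that does not grow with the length of the terms. Continuous t-norms are classified up to isomorphism by Mostert and Shields (1957). That classification does not answer the question, since an isomorphism need not respect the spelling of truth values.

The closest earlier results concern positional numeration. For a real base $\beta>1$ and an integer $M\ge\lceil\beta\rceil-1$, the representations of zero over the digits $-M,\dots,M$ are accepted by a Büchi automaton iff $\beta$ is a Pisot number (Frougny 1992; Berend and Frougny 1994; Frougny and Pelantová 2018). Charlier et al. (2015) relate such automata to graph-directed fractals, and Block Gorman et al. (2020) show that a continuous function accepted in an integer base is locally affine outside a nowhere dense null set. In these works the numerical value of a word is given in advance, and the heads move together. In our problem the value is unknown and the heads are independent. The accepted relations are then not closed under intersection or complement, so the usual arguments by logical definability are not available.

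In this work, we classify all finite-state continuous t-norms on the completion of a free linear symmetric hedge algebra. Each Archimedean summand turns out to be addition in a numeration system with a Pisot base, and the summands are themselves arranged by a finite automaton. Thus a numerical semantics of hedges, similar to a fuzziness measure, follows from the axioms of a continuous t-norm together with finite memory. The main steps are two bounds on how far runs and heads can drift apart (Lemmas 7 and 8).

Section 2 gives motivating examples. Section 3 presents the truth domain, the automata and Pisot generators. Section 4 classifies the Archimedean t-norms (Theorem 1), and Section 5 all continuous ones (Theorem 2). Section 6 gives applications, and Section 7 concludes.

## 2 Motivation

Consider the two hedges *Very* and *Probably*, a rule
$$convenient(Hotel)\leftarrow near(Hotel)$$
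with truth value $y$, and a fact $near(h)$ with truth value $x$. Many-valued modus ponens gives $convenient(h)$ the value $T(x,y)$, where $T$ is the t-norm of the rule. If $T$ is the minimum, it is enough to read both terms from the primary term outwards until they differ.

To obtain a Łukasiewicz t-norm, one may give the hedges weights that add up to 1, and so turn terms into numbers. We shall see that the weights $1/3$ and $2/3$ give a t-norm that no finite automaton computes. The weights $0.381\ldots$ and $0.618\ldots$ of the golden section give one that is finite-state.

There is also a t-norm isomorphic to the product for which
$$T(\mathit{Very}^{\,i}\,\mathit{False},\ \mathit{Very}^{\,j}\,\mathit{False})=\mathit{Very}^{\,i+j+2}\,\mathit{False}.$$
An automaton computes this by copying first the hedges of one argument and then those of the other. This example is the reason for allowing independent heads.

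## 3 Hedge algebras, automata and t-norms

### 3.1 Complete linguistic truth domains

We fix a free linear symmetric hedge algebra with primary terms $\mathit{False}<\mathit{True}$ and a finite set $H=H^+\cup H^-$ of hedges, where both parts are non-empty. Let $b=|H|$. We use the following facts (Nguyen and Wechler 1992; Le et al. 2009, Section 3).

For each term $x$, the $b$ terms $hx$ are linearly ordered in one of two opposite *directions*, and $x$ separates those with $h\in H^+$ from those with $h\in H^-$. The terms generated from $hx$ inherit its position relative to $x$ and to the other terms $kx$. By the rules for the sign function, each hedge either always keeps or always reverses the direction.

Assign $[0,\frac12]$ to *False* and $[\frac12,1]$ to *True*. Divide the interval of $x$ into $b$ equal parts, assign them in order to the terms $hx$, and place $x$ at the point between its $H^+$ parts and its $H^-$ parts. This embeds the terms densely in $[0,1]$, which is therefore their order completion. The middle truth value $W$ is $\frac12$. The equal parts serve only as coordinates.

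A primary term followed by an infinite string of hedges, innermost first, names the common point of a nested sequence of intervals. The eventually periodic strings name exactly the rational points, which include all terms.

### 3.2 Finite-state relations

Let $\Sigma=\{0,\dots,b-1\}$. For a word $u\in\Sigma^*$ with integer value $\langle u\rangle$, put $u\cdot t=(\langle u\rangle+t)/b^{|u|}$. This map prefixes $u$ to a base-$b$ expansion of $t$.

**Definition 1 (Finite-state relation).** A *$k$-tape automaton* has finitely many states, some initial and some accepting, and each transition reads one digit from one tape. An infinite run from an initial state is *successful* if it visits accepting states infinitely often and reads every tape infinitely often. It then *accepts* the tuple of numbers whose expansions it has read. A subset of $[0,1]^k$ is *finite-state* if it is the set of tuples accepted by such an automaton. It is *synchronous* if the automaton can be chosen to read the tapes in rotation. The same terms apply to a function through its graph.

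The following facts are standard (Gire and Nivat 1984; Frougny and Sakarovitch 1993; Boigelot et al. 1998).

**(F1)** Synchronous relations include those defined by rational linear inequalities, and are closed under first-order definitions. Runs in which the heads stay within a fixed distance of each other define a synchronous relation.

**(F2)** Finite-state relations are closed under finite union, projection, and composition of one coordinate with a binary finite-state relation. In particular, a coordinate may be fixed at a rational value, restricted to an interval with rational endpoints, or changed by a rational affine map.

**(F3)** A non-empty finite-state set $E\subseteq[0,1]$ has a rational infimum and supremum. It has finitely many *residuals* $\{t\in[0,1]:u\cdot t\in E\}$, and each occurs for a regular language of words $u$.

A synchronous automaton that remembers the direction can check that a hedge string and a base-$b$ expansion name the same point. Hence Definition 1 gives the same classes of relations if the tapes carry hedge strings. We use expansions from now on.

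**Lemma 1.** *Let $\tau$ be a continuous, strictly increasing, finite-state function on an open interval with rational left endpoint $a$, and let $a'$ be its limit at $a$. There are integers $K,K'\ge1$ such that*
$$\tau(a+b^{-K}t)-a'=b^{-K'}(\tau(a+t)-a')$$
*for all small $t>0$. If $\tau$ is synchronous, then $K=K'$. The same holds at a right endpoint, for $t<0$.*

*Proof.* By (F3), $a'$ is rational, so we may assume that $a=a'=0$. Let the automaton have $N$ states. For small $t$, all expansions of $t$ and $\tau(t)$ begin with $N$ zeros. The first $N$ transitions of a successful run then contain a cycle reading $(0^k,0^{k'})$, with $0<k+k'\le N$. Repeating it gives $\tau(b^{-jk}t)=b^{-jk'}\tau(t)$ for all $j\ge0$.

Since $\tau$ is an injective function, $k,k'\ge1$. By monotonicity, $k'/k=\lim_{s\to0}\log\tau(s)/\log s$, which does not depend on $t$. Take $K=N!$ and $K'=Kk'/k$. In the synchronous case $k=k'$. A reflection gives the statement for right endpoints. ∎

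### 3.3 Continuous t-norms and Pisot generators

We recall the structure of a continuous t-norm $T$ (Mostert and Shields 1957; Ling 1965). Its idempotents form a closed set $E$. For each component $I$ of $[0,1]\setminus E$, the restriction of $T$ to $\overline I^{\,2}$ is an affine copy of a continuous *Archimedean* t-norm, called the *summand* on $I$. Outside these squares, $T$ is the minimum.

A continuous Archimedean t-norm has the form
$$T(x,y)=g^{-1}\big(\min(g(x)+g(y),\,g(0))\big),$$
where the *generator* $g:[0,1]\to[0,\infty]$ is continuous and strictly decreasing, and $g(1)=0$. It is unique up to a factor, which we fix by $g(\frac12)=1$. If $g(0)<\infty$, then $T$ is *nilpotent*, and is isomorphic to the Łukasiewicz t-norm. Otherwise it is *strict*, and is isomorphic to the product. The *measure* $\mu(U)$ of an interval $U$ is the length of $g(U)$.

**Definition 2 (Self-similarity).** An *$m$-cell of depth $k\ge0$* is an interval $\Delta=[\frac{j}{mb^k},\frac{j+1}{mb^k}]\subseteq[0,1]$, where $j$ is an integer. Its *profile* is the function
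$$t\mapsto g\Big(\frac{j+t}{mb^k}\Big)-g\Big(\frac{j+1}{mb^k}\Big),\qquad t\in[0,1].$$
Let $\beta>1$ and $g(c)<\infty$. Two cells are in the same *class* if their profiles differ by a factor in $\beta^{\mathbb Z}$. We call $g$ *$\beta$-self-similar on $[c,1]$* if, for some $m$ with $mc\in\mathbb Z$, the $m$-cells in $[c,1]$ fall into finitely many classes.

The property is preserved if $m$ is replaced by a multiple, $\beta$ by a power, or $c$ by a larger rational. The class of a cell determines the classes and the relative measures of its $b$ children.

A *Pisot number* is a real algebraic integer $\beta>1$ whose other conjugates have modulus less than 1. Its positive powers are Pisot numbers and generate the same field.

**Definition 3 (Pisot generator).** A generator $g$ is a *Pisot generator* with *scale* $\beta$ if $\beta$ is a Pisot number and the following hold:

(P1) for every rational $c<1$ with $g(c)<\infty$, the function $g$ is $\beta$-self-similar on $[c,1]$, and $g(c)\in\mathbb Q(\beta)$;

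(P2) if $g(0)=\infty$, then for some $K\ge1$ the difference $g(b^{-K}t)-g(t)$ is constant for small $t>0$.

## 4 Archimedean t-norms

### 4.1 From generators to automata

The last step of the next proof is the classical argument for Pisot bases (Frougny 1992).

**Lemma 2.** *Let $\beta$ be a Pisot number. Let $g_1,\dots,g_k$ be $\beta$-self-similar on $[c,1]$, with values in $\mathbb Q(\beta)$ at the endpoints of their cells. Then their values at all rational points of $[c,1]$ lie in $\mathbb Q(\beta)$. Moreover, for $a,a_1,\dots,a_k\in\mathbb Q(\beta)$, the relation $\sum a_ig_i(x_i)=a$ on $[c,1]^k$ is finite-state.*

*Proof.* By (F2), we may restrict each $x_i$ to a cell of depth 0 and rescale that cell to $[0,1]$. The digits of $x_i$ then select cells $\Delta_0\supset\Delta_1\supset\cdots$. Define integers $n_j$ by $\beta^{-1}<\beta^{n_j}\mu(\Delta_j)\le1$, where $\mu$ refers to $g_i$. The class of $\Delta_j$ and the next digit determine the class of $\Delta_{j+1}$, the increment $n_{j+1}-n_j\ge0$, and the number
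$$\beta^{n_j}\big(g_i(\max\Delta_{j+1})-g_i(\max\Delta_j)\big)\in\mathbb Q(\beta).$$
Only boundedly many consecutive $n_j$ are equal. Hence a deterministic finite transducer produces digits $d_{i,n}$, from a finite subset of $\mathbb Q(\beta)$, with $g_i(x_i)=\sum_{n\ge n_*}d_{i,n}\beta^{-n}$ for a fixed $n_*$. An eventually periodic input gives an eventually periodic output, which proves the first claim.

For the second claim, the automaton advances each transducer until its $n$th digit is known. It forms $d_n=\sum_i a_id_{i,n}$, subtracting $a\beta^{n_*}$ from the first digit, and stores $s_n=\beta s_{n-1}+d_n$, starting from 0. Let $M$ bound all $|d_n|$. The equation holds iff $|s_n|\le M/(\beta-1)$ for all $n$. The numbers $s_n$ have a common denominator, and their other conjugates are uniformly bounded because $\beta$ is a Pisot number. So only finitely many values satisfy the bound. ∎

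**Proposition 1.** *A t-norm with a Pisot generator is finite-state.*

*Proof.* Suppose that $g(0)<\infty$. By Lemma 2, the relation $g(x)+g(y)=g(z)$ is finite-state. The graph of $T$ is its union with the set of triples $(x,y,0)$ such that $g(x')+g(y)=g(0)$ for some $x'\ge x$. So (F2) applies.

Suppose that $g(0)=\infty$, and that $g(b^{-K}t)=g(t)+\alpha$ for $0<t\le\varepsilon$, with $\varepsilon$ rational. Then $0<\alpha\in\mathbb Q(\beta)$. Every $x>0$ can be written as $b^{-Kj}x'$, where either $j=0$ and $x'\in[\varepsilon,1]$, or $j\ge0$ and $x'\in[b^{-K}\varepsilon,\varepsilon]$. The equation $T(x_1,x_2)=x_3$ becomes
$$g(x_1')+g(x_2')-g(x_3')=(j_3-j_1-j_2)\alpha .$$
The left side is bounded, so $d=j_3-j_1-j_2$ has finitely many possible values. The automaton guesses $d$ and the three ranges. It checks $d$ by matching blocks $0^K$ on the first two tapes with blocks on the third, and then continues as in Lemma 2. Finally, we add the triples $(0,y,0)$ and $(x,0,0)$. ∎

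### 4.2 Live states

For the converse, let $T$ be a finite-state continuous Archimedean t-norm. For a rational $c\in(0,1)$, the surface
$$S=\{(x,y,z)\in[c,1]^3: g(x)+g(y)=g(z)\}$$
is the part of the graph with $z\ge c$. It is therefore accepted by an automaton, say with $N$ states, all reachable. The projection $\pi(x,y,z)=(x,y)$ maps $S$ homeomorphically onto a region that is the closure of its interior.

As in Charlier et al. (2015), we regard transitions as affine maps. A path $P$ that reads $(u_1,u_2,u_3)$ acts on $\mathbb R^3$ by the maps $P_i(t)=u_i\cdot t$. It is an *initial path* if it starts in an initial state. Let $Z_q$ be the closure of the set of triples accepted from the state $q$. Then $PZ_q\subseteq S$ for every initial path $P$ to $q$. Put
$$O_q=\{\xi\in Z_q:\pi\xi\text{ is an interior point of }\pi Z_q\},$$
and call $q$ *live* if $O_q\ne\emptyset$. The three coordinate projections of $O_q$ are open.

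For a transition $e$ from $q$ to $q'$, we have $eO_{q'}\subseteq O_q$. Also, $Z_q$ is the finite union of the closed sets $eZ_{q'}$. Since finitely many nowhere dense sets cannot cover a disc,
$$\overline{O_q}=\bigcup_{e:\,q\to q'}e\,\overline{O_{q'}}.\tag{1}$$

A point of $S$ is *generic* if its coordinates are irrational and it lies in none of the sets $P(Z_q\setminus O_q)$, where $P$ is an initial path to $q$. By Baire's theorem, generic points are dense in $S$. If $P$ is an initial segment, ending in $q$, of a successful run on a generic point $\xi$, then $\xi\in PO_q$. In the rest of Section 4, all states are live.

**Lemma 3.** *Let $P,P'$ be paths, and let $\Pi$ be a set with $P\Pi,P'\Pi\subseteq S$. Suppose that $\Omega=\{(g(x),g(y)):(x,y,z)\in P\Pi\}$ is non-empty, open and connected. Then there is $s>0$ such that, for $i=1,2,3$, the function $g\circ P'_i-s\,g\circ P_i$ is constant on the $i$th projection of $\Pi$.*

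*Proof.* The continuous, strictly increasing maps $\varphi_i=gP_i'P_i^{-1}g^{-1}$ satisfy Pexider's equation $\varphi_1(r)+\varphi_2(r')=\varphi_3(r+r')$ on $\Omega$. On an open connected set, its continuous solutions are affine with a common slope (Radó and Baker 1987). ∎

A *box* of $q$ is a triple of non-degenerate compact intervals $(U_1,U_2,U_3)$, where $U_1\times U_2\subseteq\pi O_q$ and $U_3$ consists of the third coordinates of the points of $O_q$ above $U_1\times U_2$. By Lemma 3, the proportion
$$\mu(P_1U_1):\mu(P_2U_2):\mu(P_3U_3)\tag{2}$$
is the same for all initial paths $P$ to $q$.

Let $J^i_q$ be the convex hull of the $i$th projection of $O_q$.

**Lemma 4.** *Any $N$ consecutive transitions read all three tapes. Each $J^i_q$ is an open interval with rational endpoints.*

*Proof.* If a cycle is repeated, the measure in (2) tends to 0 on a tape that the cycle reads. So it tends to 0 on all three tapes, and the cycle reads each of them.

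By (1), $\sup J^i_q=e_i(\sup J^i_{q'})$ for some transition $e:q\to q'$. Following such transitions, we reach a cycle. The supremum there is the fixed point of a rational affine contraction, so $\sup J_q^i$ is rational. The same argument applies to infima. ∎

### 4.3 Self-similarity of the generator

We first find one point at which $g$ is self-similar. The second tape will be kept near that point, where the position of its head measures the scale on the other two tapes.

**Lemma 5.** *There are $\beta>1$ and a rational $y_0\in(c,1)$, with a unique expansion of eventual period $\ell$, such that for small $|t|$,*
$$g(y_0+b^{-\ell}t)-g(y_0)=\beta^{-1}\big(g(y_0+t)-g(y_0)\big).\tag{3}$$

*Proof.* Take $q$ in a terminal strongly connected component of the live states, an initial path $P$ to $q$, and a box of $q$. By (1) and Lemma 4, some path $C$ from $q$ maps $[0,1]$ into the interior of $U_2$ on the second tape. Extend $C$ so that it ends in $q$.

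Let $\ell$ be the number of digits that $C$ reads on the second tape, let $y_*$ be the fixed point of $C_2$, and put $y_0=P_2(y_*)$. The point $y_*$ has a purely periodic expansion and is neither 0 nor 1, so the expansion of $y_0$ is unique. Lemma 3, applied to $P$ and $PC$ above the interior of the box, gives (3) with a factor $s>0$. Since $g$ is strictly monotone, $s<1$. ∎

We apply Lemma 5 once, with $c$ so close to 1 that $2g(y_0)<g(0)$, and fix the resulting $y_0$, $\ell$ and $\beta$. From now on, $c$ is any rational in $(0,\frac12]$ with $g(c)\ge2g(y_0)$, and the automaton is one for this $c$.

**Lemma 6.** *For every rational $a$ with $g(a)<\infty$, and each side of $a$, there are $K,K'\ge1$ such that, for all small $t$ on that side,*
$$g(a+b^{-K}t)-g(a)=\beta^{-K'}\big(g(a+t)-g(a)\big).$$

*Proof.* Define $y$ by $g(y)=|g(a)-g(y_0)|$. It is the largest solution of $T(\max(a,y_0),y)=\min(a,y_0)$, so it is rational by (F2) and (F3). Near $a$, define $\tau$ by $g(\tau(x))-g(y_0)=g(x)-g(a)$. This map is $T(\cdot,y)$ or its inverse, so it is finite-state, and $\tau(a)=y_0$. Iterate the identity of Lemma 1 $\ell$ times, and use (3). ∎

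An initial path is *guided* if its word on the second tape is a prefix of the expansion of $y_0$. The length of that word is its *level*. For a guided path $P$ to $q$ and $i\in\{1,3\}$, put $A_i(P)=P_iJ_q^i$. These intervals are nested as $P$ is extended. The next proof compares simultaneous cycles, as in the twinning property of Choffrut (1977).

**Lemma 7.** *There is a constant $C$ with the following property. If guided paths $P,P'$ have the same level and $A_i(P)\cap A_i(P')\neq\emptyset$, then one of their words on tape $i$ extends the other by at most $C$ digits.*

*Proof.* We first prove a claim: if two guided paths $P,P'$ read the same word $u$ on tape $i$, and $A_i(P)$ meets $A_i(P')$, then their levels differ by at most a constant $C_0$.

Let the paths end in $q$ and $q'$. Cut both after each digit of $u$. At each cut, record the two states and the two unread suffixes of the expansion of $y_0$. There are finitely many possible records. Suppose that one repeats. Then $u=u'vu''$ with $v$ non-empty, and the paths contain cycles that read $v$ on tape $i$, and $k$ and $k'$ digits on the second tape.

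Traversing these cycles $j\ge0$ times gives guided paths $P^j$ and $P'^j$ to $q$ and $q'$. If $a$ is the rational with expansion $u'vvv\cdots$, then
$$P^j_i(t)-a=b^{-j|v|}(P^0_i(t)-a),\qquad P_2^j(t)-y_0=b^{-jk}(P^0_2(t)-y_0).$$
The same holds for $P'^j$, with $k'$ in place of $k$.

The open intervals $J^i_q$ and $J^i_{q'}$ meet. Hence there are boxes $U$ of $q$ and $U'$ of $q'$ such that $P^0_iU_i$ and $P^0_iU'_i$ lie on the same side of $a$. Take $K$ from Lemma 6 for this side, and let $j$ range over large multiples of $K\ell$. By Lemma 6, the ratio $\mu(P_i^jU_i)/\mu(P_i'^jU_i')$ is constant. By (2) and (3), it is a constant multiple of $\beta^{j(k'-k)/\ell}$. So $k=k'$.

Deleting both cycles therefore preserves the hypotheses and the difference of the levels. We may thus assume that no record repeats. Then $|u|$ is bounded, and by Lemma 4 so are the lengths of both paths. This proves the claim.

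Now let $P,P'$ be as in the statement. The intervals $P_i(0,1)$ and $P_i'(0,1)$ meet, so one word, say that of $P$, is a prefix of the other. Let $P''$ be an initial segment of $P'$ that reads the same word as $P$ on tape $i$. Since $A_i(P'')\supseteq A_i(P')$, the claim applies to $P$ and $P''$. The rest of $P'$ thus reads at most $C_0$ digits on the second tape, and so has at most $(C_0+1)N$ transitions. ∎

**Proposition 2.** *The generator $g$ is $\beta$-self-similar on $[c,1]$.*

*Proof.* For a guided path $P$ to $q$, put
$$B_q=J^1_q\times(0,1)\times J^3_q,\qquad \Pi(P)=B_q\cap P^{-1}S .$$
This set contains $O_q$. The set $P\Pi(P)$ is described by confining each of $g(x)$, $g(y)$ and $g(x)+g(y)$ to an open interval. It is thus open and convex in the coordinates of Lemma 3. In particular, the first and third projections of $\Pi(P)$ are intervals, and so they equal $J^1_q$ and $J^3_q$.

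There are only finitely many sets $\Pi(P)$. Indeed, a successful run on a generic point of $P\Pi(P)$ has a guided initial segment $P'$ of the same level as $P$, ending in some state $q'$. The point lies in $P'O_{q'}$, so Lemma 7 applies for both $i=1$ and $i=3$. Hence $P^{-1}P'Z_{q'}$ belongs to a fixed finite family of closed sets. The members that arise in this way lie in $P^{-1}S$ and cover a dense subset of $\Pi(P)$. So $\Pi(P)$ is the intersection of their union with $B_q$.

Let $P,P'$ be guided paths to $q$ with $\Pi(P)=\Pi(P')$ and levels $n$ and $n+j\ell$, where $n$ is large and $j\geq 0$. Then $P_2'(t)-y_0=b^{-j\ell}(P_2(t)-y_0)$, so by (3) the slope in Lemma 3 is $\beta^{-j}$. There are only finitely many guided paths of bounded level. It follows that the functions $g\circ P_i$ on $J^i_q$, for guided $P$ and $i\in\{1,3\}$, are finite in number up to additive constants and factors in $\beta^{\mathbb Z}$.

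Let $m$ be a common denominator of $c$ and the endpoints of all $J^i_q$. Write an $m$-cell in $[c,1]$ as $\Delta=u\cdot\Delta_0$, with $\Delta_0$ of depth 0, and take an interior point $t$ of $\Delta$. Since $g(c)\ge2g(y_0)$, the surface $S$ contains a point $(t,y_0,z)$ if $g(t)\le g(y_0)$, and a point $(x,y_0,t)$ otherwise. Let $i$ be the position of $t$ in this triple.

Choose a generic point nearby whose $i$th coordinate is interior to $\Delta$ and whose second coordinate shares its first $N|u|$ digits with $y_0$. By Lemma 4, the shortest segment $P$ of its run that reads $u$ on tape $i$ is guided. If $P$ ends in $q$, then $J^i_q$ meets the interior of $\Delta_0$, and therefore contains that interior. So the profile of $\Delta$ lies in one of finitely many classes. ∎

### 4.4 The scale is a Pisot number

We show that the values of $g$ at the endpoints of cells are almost closed under addition. The passage from such a property to a restriction on conjugates follows the theory of Meyer (1972), and uses the doubling argument of Hyers (1941).

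**Proposition 3.** *After $\beta$ is replaced by a power that does not depend on $c$, it is a Pisot number, and the values of $g$ at the rational points of $[c,1]$ lie in $\mathbb Q(\beta)$.*

*Proof.* Take $m$ even. For large $n$, let $\mathcal T_n$ be the tiling of $[c,1]$ by the maximal cells of measure at most $\beta^{-n}$. The measures of cells lie in finitely many cosets of $\beta^{\mathbb Z}$, and a child has at least a fixed fraction of the measure of its parent. Hence the numbers $\beta^n\mu(\Delta)$, for $\Delta\in\mathcal T_n$ and all large $n$, form a finite set $F$.

Since $\mathcal T_{n+1}$ refines $\mathcal T_n$, multiplication by $\beta$ maps the additive group generated by $F$ into itself. So $\beta$ is an algebraic integer. We replace $\beta$ by a power of least degree, and redefine $\mathcal T_n$ and $F$ accordingly. Now $\mathbb Q(\beta^k)=\mathbb Q(\beta)$ for all $k\ge1$.

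Put $R=g(c)$. Let $\Lambda_n$ be the set of values of $g$ at the endpoints of the cells of $\mathcal T_n$. The sets $\Lambda_n$ increase, and their union $\Lambda$ consists of the values at all endpoints of cells. In particular, $1,R\in\Lambda$. Let $\lambda_n(r)$ be the largest element of $\Lambda_n$ that does not exceed $r$. We claim that
$$\beta^n\big(\lambda_n(r_1)+\lambda_n(r_2)-\lambda_n(r_3)\big)\tag{4}$$
takes finitely many values, as $n$ varies and $r_1,r_2\ge0$, $r_3=r_1+r_2\le R$.

For each state $q$ and each product of three open cells of depth 0 that meets $O_q$, fix a box $U$ and a point $\eta\in O_q$ inside that product. Take a generic $\xi$ with $|g(\xi_i)-r_i|<\beta^{-n}$ for each $i$. For an initial segment $P$ of its run, $P^{-1}\xi$ lies in one of these products. Let $\Delta_1,\Delta_2,\Delta_3$ be the images under $P$ of its three cells. By self-similarity, $\mu(P_iU_i)/\mu(\Delta_i)$ takes finitely many values. So, by (2), the three measures $\mu(\Delta_i)$ are within a constant factor of each other. They tend to 0, and change by a bounded factor at each step. We can therefore choose $P$ so that all three are within a constant factor of $\beta^{-n}$.

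For this $P$, the number $\beta^n(g(P_i\eta_i)-g(\max\Delta_i))$ lies in a fixed finite set, again by self-similarity. Moreover, $g(\max\Delta_i)\in\Lambda_{n+d}$ for a constant $d$. So it differs from $\lambda_n(r_i)$ by a sum of boundedly many elements of $\pm\beta^{-n-d}F$. Since $g(P_1\eta_1)+g(P_2\eta_2)=g(P_3\eta_3)$, the claim follows.

Let $\gamma$ be a conjugate of $\beta$, and let $\sigma:\mathbb R\to\mathbb C$ be an additive map with $\sigma(\beta r)=\gamma\sigma(r)$. Using a basis of $\mathbb R$ over $\mathbb Q(\beta)$, we can prescribe $\sigma$ at any one non-zero number. Put
$$f(r)=\sigma(\beta^n\lambda_n(r))-(r/R)\,\sigma(\beta^nR),\qquad 0\le r\le R .$$
Then $f(R)=0$ and $M=\sup|f|$ is finite. By (4), $|f(r)+f(r')-f(r+r')|\le C$, with $C$ independent of $n$. For $r\le R/2$, this gives $|f(r)|\le(M+C)/2$. For $r>R/2$, it gives $|f(r)|\le|f(R-r)|+C$. So $M\le3C$, and hence
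$$|\gamma|^n\,\big|\sigma(\lambda)-\lambda\sigma(R)/R\big|\le3C\qquad(\lambda\in\Lambda_n).\tag{5}$$

Suppose that $|\gamma|>1$, and choose $\sigma(R)=1$. By (5), $\sigma(\lambda)=\lambda/R$ on $\Lambda$. Some two cells have measures in the ratio $\beta^k$, with $k\ge1$, so $\gamma^k=\beta^k$. Since $\beta^k$ generates $\mathbb Q(\beta)$, we get $\gamma=\beta$. For $\gamma=\beta$, we can choose $\sigma$ with values in $\mathbb Q(\beta)$, and so $\Lambda\subseteq R\,\mathbb Q(\beta)$. As $1\in\Lambda$, it follows that $\Lambda\subseteq\mathbb Q(\beta)$.

Suppose that $|\gamma|=1$. By (5), every such $\sigma$ is bounded on $\Lambda$. Take a cell $\Delta$ whose class lies in a terminal strongly connected component of the parent-child graph on classes. It contains two disjoint cells of its own class. They give two maps $r\mapsto p_j+\beta^{-k_j}(r-p_j)$ of $\Lambda\cap g(\Delta)$ into itself, with $k_j\ge1$ and $p_1\ne p_2$.

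The bounded set $\sigma(\Lambda\cap g(\Delta))$ is then mapped into itself by the rotations with centres $\sigma(p_j)$ and multipliers $\gamma^{-k_j}\ne1$. Each rotation fixes the centre of the unique smallest closed disc containing that set. So $\sigma(p_1)=\sigma(p_2)$ for every $\sigma$, although $\sigma(p_1-p_2)$ can be prescribed. This is a contradiction.

Thus $\beta$ is a Pisot number, and Lemma 2 gives the statement on rational points. ∎

### 4.5 The classification

Only the behaviour at the truth value 0 remains to be determined.

**Theorem 1.** *A continuous Archimedean t-norm on the truth domain of Section 3.1 is finite-state iff its generator is a Pisot generator.*

*Proof.* Proposition 1 gives one direction. Conversely, Propositions 2 and 3 give (P1) for all rational $c>0$. Lemma 6 remains true for the new $\beta$, by iteration.

Suppose that $g(0)<\infty$, and apply Lemma 6 at $a=0$. A rational value of $t$ shows that $g(0)\in\mathbb Q(\beta)$. Take a small rational $c>0$ and an $m$ that works on $[c,1]$. A cell $\Delta\subseteq[0,c]$ of depth at least $K$ then has the same class as the cell $b^K\Delta$. By induction on depth, every cell has the class of a cell in $[c,1]$ or of a cell of depth less than $K$. So (P1) holds at 0.

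Suppose that $g(0)=\infty$. Define $y_n$ by $g(y_n)=1/n$. It is rational by Lemma 2 and (F3), so $\tau_n=T(\cdot,y_n)$ is finite-state. By Lemma 1, $\theta_n=\lim_{t\to0}\log\tau_n(t)/\log t$ is a positive rational. Since $\tau_1$ is the $n$th iterate of $\tau_n$, we have $\theta_1=\theta_n^{\,n}$ for every $n$. This forces all $\theta_n$ to equal 1. Hence $\tau_n$ commutes near 0 with multiplication by some power $b^{-K_n}$.

Put $\varphi(r)=g(b^{-1}g^{-1}(r))$, so that $\varphi(r)>r$. For large $r$, the iterate $\varphi^{K_n}$ commutes with translation by $1/n$. Thus $\varphi^{K_1}$ agrees near $\infty$ with the lift $\psi$ of a homeomorphism of the circle $\mathbb R/\mathbb Z$. By periodicity, $\psi^{K_n}$ commutes with translation by $1/n$ everywhere. We use the classical theory of rotation numbers (Katok and Hasselblatt 1995, Chapter 11).

If the rotation number of $\psi$ is rational, with denominator $k$, then its periodic points on the circle are the fixed points of $\psi^k$, and form a non-empty closed set. They are also the periodic points of $\psi^{K_n}$, so the set is invariant under every rotation by $1/n$. It is therefore the whole circle, and $\psi^k$ is a translation.

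If the rotation number is irrational, then $\psi$ and all its positive iterates have the same unique invariant probability measure. This measure is invariant under every rotation by $1/n$, so it is Lebesgue measure, and $\psi$ is a translation.

In both cases, an iterate of $\varphi$ is a translation near $\infty$. This is (P2). ∎

## 5 Ordinal sums

Let $T$ be a finite-state continuous t-norm, with graph $G$ and set of idempotents $E$. It may have infinitely many summands. Moreover, the diagonal of a finite-state relation need not be finite-state, so even the regularity of $E$ requires a proof. We derive it from the inequality $T(x,y)\le\min(x,y)$.

Fix an automaton for $G$ with $N$ states, each lying on a successful run, and define $Z_q$ as in Section 4.2. By (F3), the least and greatest coordinates of the points of the sets $Z_q$ have a common denominator $D$. For an initial path, let $n_i$ be the number of digits read on tape $i$. Its *lag* is $\max(|n_1-n_3|,|n_2-n_3|)$.

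**Lemma 8.** *For every $\delta>0$ there is $L\geq 1$ with the following property. Suppose that an initial segment of a successful run on $(x_1,x_2,x_3)$ has $|n_i-n_3|\ge L$, where $i\in\{1,2\}$, and let $k=\min(n_i,n_3)$. Then some point of $(Db^k)^{-1}\mathbb Z$ is within distance $\delta(x_i-x_3)$ of $[x_3,x_i]$.*

*Proof.* Write $x=x_i$ and $z=x_3$, and suppose that $n_i>n_3$. At time $t$, let $P$ be the segment read so far and $q$ its last state, and let $e_t$ be the greatest third coordinate in $PZ_q$. The numbers $e_t$ do not increase, and they tend to $z$. Since the third coordinate never exceeds the $i$th on $G$, at every time we have
$$e_t\in(Db^{n_3})^{-1}\mathbb Z,\qquad z\le e_t\le x+b^{-n_i}.$$

Let $e$ be the value at the given time, and suppose for a contradiction that $e-x>\delta(x-z)$. At the last time $t$ with $e_t=e$,
$$(Db^{n_3+1})^{-1}\le e-e_{t+1}\le e-z\le(1+1/\delta)(e-x)\le(1+1/\delta)\,b^{-n_i}.$$
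So at that time $n_i-n_3\le L_0$, for a positive integer $L_0$ depending only on $b$, $D$ and $\delta$.

Thus, while $e_t=e$, the difference $n_i-n_3$ descends through all values from $L$ to $L_0$. Starting from the given time, consider the first time at which it takes each of them. At these times, $P_i^{-1}(e)\in[0,2]\cap D^{-1}\mathbb Z$, and $P_3^{-1}(e)$ is determined by the state. If $L>L_0+(2D+1)N$, two of the times have the same state and the same value of $P_i^{-1}(e)$.

The cycle between them fixes both $P_i^{-1}(e)$ and $P_3^{-1}(e)$. It reads $k_i$ and $k_3$ digits on the two tapes, with $k_i<k_3$. Repeating it $j$ more times gives an accepted triple whose $i$th and third coordinates are
$$e-b^{-jk_i}(e-x)\quad\text{and}\quad e-b^{-jk_3}(e-z).$$
For large $j$, the latter is the greater, which is impossible.

If $n_3>n_i$, exchange the two tapes and reverse the order, taking for $e_t$ the least $i$th coordinate. ∎

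**Lemma 9.** *The set $E$ is finite-state.*

*Proof.* Take $L$ for $\delta=1$. Let $G'$ consist of the following triples:

(*i*) those accepted by runs whose lag never exceeds $L$;

(*ii*) the triples $P\xi$, where $P$ is an initial path to $q$ whose lag never exceeds $L$, and $\xi\in Z_q$ has coordinates in $(Db^L)^{-1}\mathbb Z$.

Then $G'\subseteq G$, and $G'$ is synchronous by (F1). Consider a successful run on $(e,e,e)$, where $e\in E$. If its lag never reaches $L$, the triple is of kind (*i*). Otherwise, stop when the lag first equals $L$. Lemma 8 gives $e\in(Db^k)^{-1}\mathbb Z$, and every tape has been read to depth at least $k-L$. So the triple is of kind (*ii*). Hence $E=\{e:(e,e,e)\in G'\}$, and (F1) applies. ∎

**Lemma 10.** *There are $\delta>0$ and an integer $C$ with the following property. If a component $I$ of $[0,1]\setminus E$ is within distance $\delta|I|$ of a point $e\in(Db^k)^{-1}\mathbb Z$, where $k\geq 0$, then $|I|\ge b^{-k-C}$.*

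*Proof.* Let $E'=E\cup(\mathbb R\setminus[0,1])$ and $W_j=b^j(E'-e)\cap[-1,1]$. For $j\ge k$, the set $W_j$ is determined by three adjacent residuals and one of $D$ offsets. By Lemma 9 and (F3), it belongs to a fixed finite family, of size $M$ say. Since $W_j$ determines $W_{j+1}$, we have $W_{k+M}=W_{k+M+p}$ for some $1\le p\le M$.

Put $\delta=b^{-M}/2$. Suppose that all points of $\overline I$ are within distance $b^{-k-M}$ of $e$. Contracting $I$ towards $e$ by the factor $b^{-p}$ then gives a shorter component of the complement of $E'$. By the choice of $\delta$, this component meets $I$, which is impossible. So $(1+\delta)|I|>b^{-k-M}$, and we can take $C=M+1$. ∎

**Theorem 2.** *A continuous t-norm $T$ on the truth domain of Section 3.1 is finite-state iff there are finitely many regular languages $\mathcal L_j\subseteq\Sigma^*$, open intervals $I_j\subseteq[0,1]$ with rational endpoints, and t-norms $T_j$ with Pisot generators, such that the summands of $T$ are exactly the copies of $T_j$ on the intervals $u\cdot I_j$, for $u\in\mathcal L_j$.*

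*Proof.* Suppose that $T$ has this form. The union of the squares $(u\cdot\overline{I_j})^2$ is synchronous. So is the part of the graph outside these squares, where $T$ is the minimum. For the remaining part, an automaton reads the same word $u\in\mathcal L_j$ on all three tapes, and then runs an automaton for $T_j$ rescaled to $\overline{I_j}$. That automaton exists by Proposition 1.

Conversely, let $T$ be finite-state. Take $\delta$ and $C$ from Lemma 10, and $L$ from Lemma 8 for this $\delta$. Let $I$ be a component of $[0,1]\setminus E$. By Lemma 9 and (F3), its endpoints are rational. Hence its summand is finite-state, and has a Pisot generator by Theorem 1.

Let $u$ be the longest word with $I\subseteq u\cdot[0,1]$, and call it the *address* of $I$. At most $b-1$ components have a given address. The residual of $E$ at $u$ determines their positions inside $u\cdot[0,1]$.

Consider a successful run on a triple in $\overline I^{\,3}$. If its lag reaches $L$, then Lemmas 8 and 10 give $b^{-|u|}\ge|I|\ge b^{-n_3-C}$, so that $n_3\ge|u|-C$. Let $\mathcal P(u)$ be the set of initial paths $P$ such that the lag never exceeds $L$, the final value of $n_3$ is $\max(|u|-C,0)$, and $P[0,1]^3$ meets $(u\cdot[0,1])^3$. Writing $q(P)$ for the last state of $P$, we have shown that
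$$G\cap\overline I^{\,3}=\overline I^{\,3}\cap\bigcup_{P\in\mathcal P(u)}PZ_{q(P)} .$$

Let $u$ act on all three coordinates, and put $d(u)=\{(q(P),u^{-1}P):P\in\mathcal P(u)\}$. The words read by such paths have lengths within a constant of $|u|$, and their intervals meet that of $u$. So $d(u)$ is a subset of a fixed finite set. Each condition $(q,\phi)\in d(u)$ defines a regular language of words $u$. Indeed, paths of bounded lag and the equation $P=u\phi$ both give synchronous relations on finite words, and we take their intersection and project it.

The set $d(u)$ and the residual of $E$ at $u$ together determine the rescaled summands with address $u$. Grouping the words $u$ by these two data gives finitely many regular languages, as required. ∎

## 6 Applications

### 6.1 Product connectives

**Corollary 1.** *There is a finite-state strict t-norm. For two hedges, it can be chosen to preserve the set of terms together with $0$, $W$ and $1$. No synchronous continuous t-norm has a strict summand.*

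*Proof.* We use the piecewise linear logarithm of Mitchell (1962). Up to normalisation, put
$$g(b^{-j}t)=j+\frac{b(1-t)}{b-1}\qquad(j\ge0,\ 1/b\le t\le1).$$
This is a Pisot generator with scale $b$. For $b=2$, the terms together with $0$, $W$ and $1$ are exactly the dyadic rationals in $[0,1]$. The function $g$ maps the non-zero ones onto the non-negative dyadic rationals, which are closed under addition. This is the last example of Section 2.

A summand of a synchronous t-norm has rational endpoints, so it is synchronous. Suppose that a strict t-norm $T$ is synchronous. By (F1), so is $\tau(t)=T(t,t)$, and Lemma 1 gives $\log\tau(t)/\log t\to1$ as $t\to0$. By (P2), however, $g(t)$ is asymptotic to a positive multiple of $\log(1/t)$. Since $g(\tau(t))=2g(t)$, the limit is 2. ∎

### 6.2 Fuzziness measures

A *fuzziness measure* (Nguyen and Nguyen 2007) is given by positive numbers $fm(\mathit{False})$ and $fm(\mathit{True})$ with sum 1, and positive weights $w(h)$, for $h\in H$, with sum 1. It extends to all terms by $fm(hx)=w(h)fm(x)$. Let $\nu$ be the increasing homeomorphism of $[0,1]$ that gives the interval of each term $x$ the length $fm(x)$. The associated Łukasiewicz t-norm is
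$$T_\nu(x,y)=\nu^{-1}\big(\max(\nu(x)+\nu(y)-1,\,0)\big).$$

**Corollary 2.** *The t-norm $T_\nu$ is finite-state iff there is a Pisot number $\beta$ such that every $w(h)$ is an integer power of $\beta$ and $fm(\mathit{True})\in\mathbb Q(\beta)$.*

*Proof.* The generator is $g=(1-\nu)/fm(\mathit{True})$. The 2-cells are the intervals of the terms, and the profile of the cell of $x$ is $fm(x)$ times a function that depends only on the direction at $x$. With Lemma 2 and Theorem 1, this proves sufficiency.

Conversely, let $\beta_0$ be the scale found in Section 4. For a hedge $h$, consider the rational point named by *True* followed by $hhh\cdots$. Since $hh$ preserves the direction, contraction by $b^{-2}$ about this point multiplies nearby measures by $w(h)^2$. By Lemma 6, $w(h)$ is a rational power of $\beta_0$. So the weights generate a cyclic group $\beta^{\mathbb Z}$, where $\beta>1$ has a power in common with $\beta_0$.

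By (P1), the weights and $fm(\mathit{True})=1/g(0)$ lie in $\mathbb Q(\beta_0)$. Hence $\mathbb Q(\beta)=\mathbb Q(\beta_0)$. The common power now shows that $\beta$ is an algebraic integer whose other conjugates have modulus less than 1. ∎

**Example 1.** For two hedges, the weights must be $\beta^{-i}$ and $\beta^{-j}$, where we may take $i\le j$ coprime. The least Pisot number is the real root $\rho$ of $X^3-X-1$ (Siegel 1944). So $\rho^{-i}+\rho^{-j}\ge1$. Since $\rho^{-1}+\rho^{-5}=\rho^{-2}+\rho^{-3}=1$, only six cases remain, and in each of them $\beta$ is a Pisot number.

| $(i,j)$ | Minimal polynomial of $\beta$ | Larger weight |
|---|---|---|
| $(1,1)$ | $X-2$ | $0.5$ |
| $(2,3)$ | $X^3-X-1$ | $0.569\ldots$ |
| $(1,2)$ | $X^2-X-1$ | $0.618\ldots$ |
| $(1,3)$ | $X^3-X^2-1$ | $0.682\ldots$ |
| $(1,4)$ | $X^4-X^3-1$ | $0.724\ldots$ |
| $(1,5)$ | $X^3-X-1$ | $0.754\ldots$ |

### 6.3 Translating between Łukasiewicz t-norms

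All nilpotent t-norms are isomorphic. If the isomorphism must itself be computed on words, the finite-state ones fall into infinitely many classes.

**Corollary 3.** *Every Pisot number is the scale of a finite-state nilpotent t-norm. Two such t-norms, with scales $\beta$ and $\beta'$, have a finite-state isomorphism iff $\log\beta/\log\beta'$ is rational.*

*Proof.* The orbit of 1 under $r\mapsto\beta r-\lceil\beta r\rceil+1$ lies in $\mathbb Z[\beta]\cap(0,1]$ and has bounded conjugates, so it is finite. Let $Y$ consist of the sums of an element of this orbit and an integer in $[0,\beta)$. If $r\in Y$ and $r\le1$, then $\beta r\in Y$. If $r\in Y$ and $r>1$, then $r$ is the sum of the elements $1$ and $r-1$ of $Y$. So every element of $Y\beta^{\mathbb Z}$ is a sum of two, and hence of $b$, elements of that set.

Fix one such splitting for each coset of $\beta^{\mathbb Z}$. Give $[0,1]$ the mass 1, and distribute the mass of each 1-cell among its children by these splittings. By Lemma 2, the normalised mass of $[x,1]$ is a Pisot generator with scale $\beta$.

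The isomorphism $y=\tau(x)$ between nilpotent t-norms with generators $g$ and $g'$ is given by $g(x)/g(0)=g'(y)/g'(0)$. If the scales have a common power, it is finite-state by Lemma 2.

Conversely, the classes of the cells ending at 1 are eventually periodic. So, as $t\to0$, the ratio $\log g(1-t)/\log t$ tends to a positive rational multiple of $\log_b\beta$, and likewise for $g'$ and $\beta'$. If $\tau$ is finite-state, then $\log(1-\tau(1-t))/\log t$ tends to a positive rational by Lemma 1. Hence $\log\beta/\log\beta'$ is rational. ∎

## 7 Conclusions and future work

We have determined the continuous t-norms that finite automata with independent one-way heads can compute on the completion of a free linear symmetric hedge algebra. They are regular ordinal sums of finitely many Archimedean t-norms, each of which is addition in a Pisot numeration. Thus Gödel, Łukasiewicz and product rules can all be evaluated on hedge strings of unbounded length, but only countably many numerical readings of the hedges allow the last two.

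The proofs use continuity on the completed truth domain throughout. They do not cover t-norms that are only left-continuous, or families of t-norms on the finite, length-limited domains. Classifying these, and deciding whether a given automaton computes a t-norm, are left open.
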